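# Influence in Wasserstein GANs Is a Random Devil's Staircase

Claude

*Autonomous unpublished manuscript*

**Abstract**—Data cleansing improves a generative adversarial network (GAN) by deleting training instances that harm an evaluation metric. We ask whether harmfulness is a property of the instance: would it receive the same verdict in another large dataset from the same distribution? We prove that for the Wasserstein GAN it need not. First, for realizable one-dimensional data and any regular parametric generator, we find the joint limit of all $N$ leave-one-out effects. The limit is a random devil's staircase built from Brownian local time, and it varies only on a set of Hausdorff dimension $1/2$. For the affine generator and any metric with nonzero gradient, every instance is harmful with probability bounded away from zero and one, however large the dataset is. Second, we show that the influence within a given dataset is still predictable. An estimator built from the local minima of the optimal discriminator has error $O_P(N^{-5/4}\log^3N)$, uniformly over instances. Finally, for smoothly constrained linear discriminators in dimension at least three, we show that influence is always asymptotically deterministic exactly when the constraint is an ellipsoid.

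## I. Introduction

Generative adversarial networks can be improved by editing their training data. Terashita, Ohashi, and Hara [1], building on [2]–[4], estimate how an evaluation metric would change if one instance were removed. They then delete the instances whose removal is predicted to help, and inspect what those instances have in common.

Such an inspection presumes that the verdict reflects the instance. For a smooth finite-dimensional game with a nondegenerate equilibrium, classical theory supports this presumption. The effect of removing $x_j$, multiplied by the dataset size $N$, converges to a deterministic function of $x_j$, the negative of the influence function [5]. The other instances matter only through their distribution.

The Wasserstein GAN (WGAN) [6] is one of the two objectives named in [1]. With its full class of Lipschitz discriminators, however, it is covered neither by the classical argument nor by the error bounds of [1], because the objective is linear in an infinite-dimensional, constrained discriminator. The known limit theory [7]–[9] describes its solution at scale $N^{-1/2}$ and cannot resolve a single removal, which acts at scale $N^{-1}$.

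This paper resolves that scale. The contributions are the following.

- We give an influence estimator for one-dimensional WGANs with error $O_P(N^{-5/4}\log^3N)$ (Theorem 1).
- We show that the rescaled influence converges uniformly to a random singular function (Theorem 2).
- We show that the sign of the influence on an evaluation metric also stays random (Theorem 3).
- In a linear model of any dimension $d\ge3$, we characterize the discriminators that avoid random influence (Theorem 4).

All proofs are in the Appendix.

## Notation

We write $\Phi$ for the standard normal distribution function, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_1$ for the $L^1(\mathbb R)$ norm. The symbols $O_P$ and $o_P$ refer to $N\to\infty$ in probability. We set
$$\chi_s(u):=\mathbf 1\{u\ge s\}-u .$$

## II. Preliminaries

### A. Generator and Data

The generator is $G(\varphi,z)\in\mathbb R$, where $z\sim\mathcal N(0,1)$ and $\varphi$ lies in a compact set $\Theta\subset\mathbb R^p$.

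**Assumption 1.** $G$ is $C^2$. For some constant $C$, we have $1/C\le\partial_zG\le C$, and all first and second partial derivatives of $G$ are bounded by $C(1+|z|)$.

The generated distribution has quantile function $q_\varphi(u)=G(\varphi,\Phi^{-1}(u))$, distribution function $F_\varphi$, and density $f_\varphi$. Define
$$b_\varphi(u):=\nabla_\varphi q_\varphi(u),\qquad a_\varphi(u):=f_\varphi(q_\varphi(u))\,b_\varphi(u).$$
We omit the subscript when $\varphi$ is the true parameter $\varphi_0$.

**Assumption 2.** The instances $x_1,\dots,x_N$ are i.i.d. from $F=F_{\varphi_0}$, with $\varphi_0$ interior to $\Theta$, and $F_\varphi\ne F$ for $\varphi\ne\varphi_0$. For each $c\ne0$, the function $c^\top b$ has at most countably many zeros.

The last condition holds whenever the components of $b$ are real analytic and linearly independent. The basic example is the *affine generator* $G(\varphi,z)=\varphi_1z+\varphi_2$ with $\varphi_1>0$, which is the one-dimensional generator used in [1].

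### B. Minimax Problem for WGANs

Let $\widehat F$ be the empirical distribution function. The trained parameter $\varphi^*$ is any measurable minimizer over $\Theta$ of
$$V(\varphi):=\max_{D\ 1\text{-Lipschitz}}\Big\{\frac1N\sum_iD(x_i)-\mathbb E\,D(G(\varphi,z))\Big\}=\|\widehat F-F_\varphi\|_1 .$$
The maximum is attained when $D'=\operatorname{sgn}(F_\varphi-\widehat F)$.

### C. Limit Problem and Local Time

For a measure $\mu$ on $(0,1)$, define
$$H_\varphi[\mu]:=\int b_\varphi a_\varphi^\top\,d\mu,\qquad g_\varphi[\mu](s):=\int b_\varphi\chi_s\,d\mu,\qquad \Gamma_\varphi[\mu]:=H_\varphi[\mu]^{-1}g_\varphi[\mu].$$
Rescaling $\mu$ does not change $\Gamma_\varphi[\mu]$.

Let $B$ be a Brownian bridge. For $h\in\mathbb R^p$, put
$$X^h:=B+h^\top a,\qquad M(h):=\int_{\mathbb R}|X^h(F(x))|\,dx .$$
The local times of $X^h$ are the measures $L^{h,y}$ on $[0,1]$ such that
$$\int_0^1k(u,X^h(u))\,du=\iint k(u,y)\,L^{h,y}(du)\,dy \tag{1}$$
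for all Borel $k\ge0$. We write $L^h:=L^{h,0}$.

**Lemma 1.** Under Assumptions 1 and 2, almost surely, $L^{h,y}([0,t])$ exists and is jointly continuous in $(h,y,t)$. Moreover, $M$ is $C^2$, $\nabla^2M(h)=2H[L^h]\succ0$ for every $h$, and $M$ has a unique minimizer $h^*$.

## III. Estimating Influence on Parameters of WGANs

This section defines the influence, introduces its estimator, and states the two limit theorems.

### A. Influence on Parameters

Let $\widehat F_{-j}$ be the empirical distribution function without $x_j$. Let $\varphi^*_{-j}$ be any measurable minimizer of $V_{-j}(\varphi):=\|\widehat F_{-j}-F_\varphi\|_1$. Unlike [1], we renormalize the remaining weights. Otherwise constant discriminators would make the maximum infinite.

**Definition 1.** The influence of the $j$-th instance on the parameters is $\Delta\varphi_{-j}:=\varphi^*_{-j}-\varphi^*$.

### B. Influence Estimator for WGANs

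Define the residual
$$Y_\varphi(u):=N\big(\widehat F(q_\varphi(u))-u\big).$$
Let $\nu^y_\varphi$ be the counting measure on $\{u\in(0,1):Y_\varphi(u)=y\}$, and put $\nu_\varphi:=\nu_\varphi^0$. In terms of order statistics, $\nu_\varphi$ has an atom at $k/N$ exactly when $x_{(k)}\le q_\varphi(k/N)<x_{(k+1)}$. Apart from ties, these *crossings* are the local minima of the optimal discriminator. Our estimator is
$$\widetilde{\Delta\varphi}_{-j}:=\frac1N\,\Gamma_{\varphi^*}[\nu_{\varphi^*}]\big(F_{\varphi^*}(x_j)\big). \tag{2}$$
After sorting the data, cumulative sums give all $N$ values in $O(Np^2+p^3)$ operations.

### C. Role of the Crossings

We first explain the mechanism informally. The gradient of the objective is $\int\operatorname{sgn}(Y_\varphi)\,b_\varphi\,du$. The residual is typically of size $\sqrt N$, and a removal changes it by at most one. The generator therefore notices the removal only near the crossings.

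There are on the order of $\sqrt N$ crossings. They cluster on the zero set of the sampling noise, so their distribution does not average out as $N$ grows.

### D. Estimation Error and Large-Sample Limit

**Theorem 1.** Under Assumptions 1 and 2, (2) is well defined with probability tending to one, and
$$\max_{j\le N}\big\|\widetilde{\Delta\varphi}_{-j}-\Delta\varphi_{-j}\big\|=O_P\big(N^{-5/4}\log^3N\big).$$

**Theorem 2.** Under Assumptions 1 and 2, let
$$\mathcal S(s):=\Gamma[L^{h^*}](s)=\Big(\int ba^\top dL^{h^*}\Big)^{-1}\int b\,\chi_s\,dL^{h^*}.$$

(i) For each $N$, the dataset can be coupled with $B$ so that
$$\max_{j\le N}\big\|N\Delta\varphi_{-j}-\mathcal S(F(x_j))\big\|=o_P(1).$$

(ii) Almost surely, for every $e\ne0$, the function $e^\top\mathcal S$ is continuous on $[0,1]$, is nonconstant, and has integral zero. The set of points where it is not locally constant is $\operatorname{supp}L^{h^*}$, which has Hausdorff dimension $1/2$.

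Thus the limiting influence has derivative zero almost everywhere. Whole intervals of instances receive the same score to leading order.

## IV. Influence on GAN Evaluation Metrics

### A. Harmful and Ambiguous Instances

Let $E(\varphi)$ be a fixed $C^1$ evaluation metric for which larger values are better. Following [1], put $\Delta E_{-j}:=E(\varphi^*_{-j})-E(\varphi^*)$. The $j$-th instance is *harmful* if $\Delta E_{-j}>0$ and *helpful* if $\Delta E_{-j}<0$.

We assume $e:=\nabla E(\varphi_0)\ne0$, so that the metric prefers a definite direction of change. Let $j(x)$ index the training instance nearest to $x\in\mathbb R$.

**Definition 2.** A point $x$ is *ambiguous* if
$$\liminf_N\mathbb P(\Delta E_{-j(x)}>0)>0\quad\text{and}\quad\liminf_N\mathbb P(\Delta E_{-j(x)}<0)>0 .$$

**Theorem 3.** Suppose that Assumptions 1 and 2 hold and $e\ne0$.

(i) Suppose that $b$ never vanishes, as is the case when the generator has an output bias. Then for every $x$, the variable $N\Delta E_{-j(x)}$ converges in law to a nonconstant limit, and the ambiguous points contain a nonempty open interval.

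(ii) For the affine generator, every $x\in\mathbb R$ is ambiguous.

The theorem concerns exact retraining to a global optimum. Better optimization or better influence estimation therefore cannot remove the ambiguity.

### B. Dependence on the Discriminator Class

Random influence is not confined to one dimension. Let $d\ge3$ and
$$G(\varphi,z)=\varphi w+z,\qquad D(\psi,x)=\psi^\top x,\qquad\psi\in\Psi,$$
where $\varphi\in\mathbb R$, $w\in\mathbb R^d\setminus\{0\}$, $z\sim\mathcal N(0,I_d)$, and $\Psi$ is an origin-symmetric convex body. The data are i.i.d. from $G(\varphi_0,\cdot)$. With $|y|_\Psi:=\max_{\psi\in\Psi}\psi^\top y$ and sample mean $\bar x$, the WGAN objective is $|\bar x-\varphi w|_\Psi$.

**Theorem 4.** Suppose that $|\cdot|_\Psi^2$ is $C^2$ with positive definite Hessian away from the origin. Then $N\Delta\varphi_{-1}$ converges in probability to a deterministic function of $x_1$ for every $w$ if and only if $\Psi$ is an ellipsoid.

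Ellipsoidal constraints give the maximum mean discrepancies with linear kernels.

## V. Related Work: Influence Estimation and Minimum Distance Estimators

### A. Influence Estimation

Influence estimation for GANs originates in [2] and [1]. For a smooth, strongly monotone game, the equilibrium error bound of [1] is $O(N^{-2})$. Refined bounds for supervised learning [10], [11] also require smoothness and an invertible Hessian. In our setting, the Hessian is a sum over crossings that appear and disappear at the very scale of one removal, so those bounds do not apply. The influence function of the Wasserstein *distance* is the optimal discriminator [12], whereas we study the *minimizer*.

Random jackknife limits are known for the sample median [13]. There the magnitude of the influence is random, but its sign is determined by the instance. The failure of resampling for functionals with nonlinear directional derivatives [14] is related to Theorem 4.

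### B. Minimum Distance Estimators and Local Time

The closest results are those of Bassetti and Regazzini [8] and Bernton et al. [9], who obtain $\sqrt N(\varphi^*-\varphi_0)\Rightarrow h^*$. The general theorem in [9] follows Pollard [7] and assumes that $h^*$ is unique. We reuse that localization argument, and Lemma 1 proves the uniqueness for our generators. To our knowledge, the leave-one-out behavior of these estimators has not been determined before.

Khoshnevisan [15] approximated level crossings of the empirical process by Brownian bridge local time. We need a version that is uniform over a family of curves, because the fitted curve depends on the data. Local times on curves are studied in [16], and the Fourier method in Lemma 2 is Berman's [17]. The geometric step in Theorem 4 is a theorem of James [18].

## VI. Current Limitations and Future Directions

Theorems 1–3 assume one-dimensional realizable data, a fixed number of parameters, and an exact expectation over the latent variable. They do not cover misspecified generators or early stopping. Theorem 4 covers higher dimensions only for linear discriminators, and the full Lipschitz class in those dimensions remains open. We have not proved that the exponent $5/4$ is optimal, and we report no experiments.

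## VII. Conclusion

In a realizable one-dimensional WGAN, the influence of an instance is governed by the places where the fitted and empirical distribution functions cross. These crossings give an accurate estimator for the dataset at hand. They also remain random in the limit, so an instance that is harmful in one large dataset can be helpful in the next.

## Appendix: Theoretical Results

For fixed $K\ge1$, put
$$\Theta_K:=\{\varphi:\|\varphi-\varphi_0\|\le K/\sqrt N\},\qquad J:=[N^{-2},1-N^{-2}],\qquad\epsilon_N:=N^{1/4}\log^2N .$$
Constants may depend on $G$, $\varphi_0$, and $K$.

We have $F_\varphi(x)=\Phi(\zeta)$, where $\zeta$ solves $G(\varphi,\zeta)=x$, and $1+|\zeta|$ is comparable to $1+|x|$. Differentiating and using Assumption 1 gives the following facts.

- **(F1)** The first and second derivatives of $F_\varphi(x)$ in $(\varphi,x)$ are bounded by $Ce^{-x^2/C}$, and $\nabla_\varphi F_\varphi(x)=-a_\varphi(F_\varphi(x))$.
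- **(F2)** $\|\nabla_\varphi\log f_\varphi(x)\|\le C(1+x^2)$. Hence, for $\varphi\in\Theta_K$ and $u\in J$, the variable $t=F(q_\varphi(u))$ satisfies $t-u=O(N^{-1/2})$ and $dt/du=1+O(N^{-1/2}\log N)$.
- **(F3)** On $J$, the functions $b_\varphi$ and $\partial_\varphi b_\varphi$ and the total variation of $b_\varphi$ are $O(\log N)$. For $a_\varphi$, the same quantities are $O(1)$ on $(0,1)$.
- **(F4)** $\|b(u)\|\le C\log\frac1{u(1-u)}$ and $\|a(u)\|\le Cu\log(2/u)$. Also $a'\in L^2(0,1)$.

We also use the summation-by-parts bound for a signed measure $\mu$ on $J$:
$$\Big|\int k\,d\mu\Big|\le\big(\sup|k|+\operatorname{TV}(k)\big)\sup_{I\text{ interval}}|\mu(I)|. \tag{3}$$

### A. Proof of Lemma 1

**Lemma 2.** Let $W$ be a Brownian motion. Let $r:[0,1]\to\mathbb R$ and $\alpha:[0,1]\to\mathbb R^n$ be deterministic and continuous, with $\|\alpha\|\le1$. Almost surely, the paths $W+r+h^\top\alpha$ have local times for all $h$, jointly continuous in $(h,y,t)$. For $\beta<1/2$, the expected $\beta$-Hölder norm of this field on a compact set is bounded independently of $r$ and $\alpha$.

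*Proof.* For $\epsilon\in(0,1]$, the Gaussian mollification of the occupation measure up to time $t$ is
$$\frac1{2\pi}\int_0^t\!\!\int_{\mathbb R}e^{i\xi W(u)}\,e^{i\xi(r(u)+h^\top\alpha(u)-y)-\epsilon^2\xi^2/2}\,d\xi\,du .$$
Take $\beta<\gamma<1/2$. Moving $(h,y,\epsilon)$ by $\delta$ changes the second exponential by at most $C(|\xi|\delta)^\gamma$. For $0=u_0<u_1<\dots<u_m$ and $\eta_k=\xi_k+\dots+\xi_m$,
$$\mathbb E\prod_ke^{i\xi_kW(u_k)}=\prod_ke^{-\eta_k^2(u_k-u_{k-1})/2},\qquad\prod_k|\xi_k|\le\prod_k(1+|\eta_k|)^2 .$$
For even $m$, the $m$-th moment of the increment is therefore at most
$$m!\Big(C\delta^\gamma\int_0^1\!\!\int_{\mathbb R}(1+|\eta|)^{2\gamma}e^{-\eta^2\tau/2}\,d\eta\,d\tau\Big)^m=C_m\delta^{\gamma m}.$$
The same computation with $\gamma=0$ and $\tau\le\delta$ bounds the $m$-th moment of a time increment by $C_m\delta^{m/2}$. Kolmogorov's criterion gives the Hölder bound jointly in $(h,y,t,\epsilon)$. The field thus extends continuously to $\epsilon=0$, where it is the occupation density. ∎

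Write $B(u)=W(u)-uW(1)$ and $\alpha(u)=(a(u),u)$, so that $X^h=W+\tilde h^\top\alpha$ with $\tilde h=(h,-W(1))$. After normalizing $\alpha$, Lemma 2 holds for all $\tilde h$ at once, and so it applies to $X^h$. It also shows that the local Hölder norms of the local times of $X^h+r$ are tight uniformly in $r$.

By (F4) and dyadic summation, these norms control the integral of $\|b\|$ near $0$ and $1$. Hence $H[L^{h,y}]$ and $g[L^{h,y}](s)$ are finite and continuous in $(h,y,s)$.

We next show that $L^h\ne0$ for all $h$ simultaneously. By (F4), $\alpha_\delta:=\sup_{[0,\delta]}\|\alpha\|=o(\sqrt\delta)$. By Brownian scaling, the local time at zero of $W+\tilde h^\top\alpha$ on $[0,\delta]$ is $\sqrt\delta$ times that of
$$\widetilde W(t)+\big(\alpha_\delta\tilde h/\sqrt\delta\big)^\top\alpha(\delta t)/\alpha_\delta,\qquad t\in[0,1],$$
where $\widetilde W$ is a Brownian motion. As $\delta\to0$, Lemma 2 shows that the latter local time differs from that of $\widetilde W$ by a quantity tending to zero in probability, uniformly over $\|\tilde h\|\le K$. The local time of $\widetilde W$ has the law of $|\mathcal N(0,1)|$. So the infimum over $\|\tilde h\|\le K$ of the local time on $[0,1]$ is almost surely positive, for every $K$.

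Since $L^h$ is nonzero and has no atoms, Assumption 2 gives
$$c^\top H[L^h]c=\int f(q)\,(c^\top b)^2\,dL^h>0\qquad(c\ne0).$$

The function $M$ is finite because $\int\sqrt{F(1-F)}\,dx<\infty$. It is coercive because $\int|h^\top b|\,du$ is a norm in $h$. By (1), every $X^h$ has a null zero set, so
$$\nabla M(h)=\int_0^1\operatorname{sgn}(X^h)\,b\,du .$$
Replace $\operatorname{sgn}$ by a smooth nondecreasing function that agrees with it outside $[-\epsilon,\epsilon]$. By (1), the Jacobian of the resulting map is an average of $2H[L^{h,y}]$ over $|y|\le\epsilon$. This converges locally uniformly to $2H[L^h]$. Thus $\nabla^2M=2H[L^h]\succ0$, and the minimizer is unique. ∎

### B. Proofs of Theorems 1 and 2

The residual has unit upward jumps and slope $-N$ between them. Hence $\nu_\varphi^y$ has at most $N+1$ atoms, and
$$N\int k(u,Y_\varphi(u))\,du=\iint k(u,y)\,\nu^y_\varphi(du)\,dy. \tag{4}$$
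Let $n(t):=\#\{i:F(x_i)\le t\}$. In the variable $t$ of (F2),
$$Y_\varphi(u)=n(t)-\kappa_\varphi(t),\qquad\kappa_\varphi(t):=NF_\varphi(q(t)). \tag{5}$$

The main step is to show that nearby levels are crossed almost equally often.

**Lemma 3.** With probability tending to one, for all $\varphi\in\Theta_K$, all intervals $I\subset J$, and all $y$,
$$|\nu_\varphi^y(I)-\nu_\varphi(I)|\le12(1+|y|)\,\epsilon_N .$$

*Proof. Step 1: one curve.* Fix $\varphi$, an interval $T\subset[0,1]$, and an interval $R$ of length at most $2$. Put
$$Z:=\int_T\mathbf 1\{n(t-)-\kappa_\varphi(t)\in R\}\,dn(t),\qquad A:=N\int_T\mathbf 1\{n(t)-\kappa_\varphi(t)\in R\}\,dt .$$
First let $n$ be a Poisson process of rate $N$. A Poisson variable with mean $\lambda$ takes each value with probability at most $\lambda^{-1/2}$. Independence of increments gives
$$\mathbb EA^m\le m!\Big(N\int_0^13(N\tau)^{-1/2}d\tau\Big)^m=m!\,(6\sqrt N)^m ,$$
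so $\mathbb Ee^{A/(12\sqrt N)}\le2$.

Since $A$ compensates $Z$, the exponential martingale gives $\mathbb Ee^{\lambda(Z-A)-\lambda^2A}\le1$ for $|\lambda|\le1$. Taking $\lambda=\pm N^{-1/4}/2$, we find that
$$A\le\sqrt N\log^2N\quad\text{and}\quad|Z-A|\le\epsilon_N \tag{6}$$
except with probability $4e^{-(\log^2N)/12}$. Conditioning on $n(1)=N$ recovers the i.i.d. sample and multiplies this probability by $O(\sqrt N)$.

*Step 2: all curves.* Apply (6) to all $\varphi$ in an $N^{-3}$-net of $\Theta_K$, and to all $T$ and $R\subset[-N-3,N+3]$ with endpoints in $N^{-1}\mathbb Z$. There are polynomially many such triples, so (6) holds for all of them with probability tending to one.

Now take any $\varphi\in\Theta_K$ and $|y|\le N+1$. Let $R=[y-1,y)$, and let $T$ be the image of $I$ under $u\mapsto t$. Both $Z$ and $A$ lie between their values for an inner and an outer triple of the net.

These two values of $A$ differ by $O(1)$. Indeed, moving an endpoint of $T$ by $1/N$ changes $A$ by at most one. The remaining difference comes from two bands of width $O(1/N)$, which contribute $O(1)$ by (4) and (F2). Hence (6) holds for the given triple up to an additive $O(1)$.

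The variable $Z$ counts the jumps of $Y_\varphi$ into $[y,\infty)$. These alternate with the solutions of $Y_\varphi=y$, so $Q(y):=\nu^y_\varphi(I)$ satisfies $|Q(y)-Z|\le1$. By (4), (6), and (F2), $A=\int_{y-1}^yQ+O(\log^3N)$. For large $N$, therefore,
$$\Big|Q(y)-\int_{y-1}^yQ\Big|\le2\epsilon_N. \tag{7}$$
This also holds for $|y|>N+1$, where both terms vanish.

*Step 3: comparing levels.* Let $\omega:=\sup_y|Q(y)-Q(y-1)|$, which is finite. Subtracting two instances of (7) gives
$$|Q(y)-Q(y')|\le\omega|y-y'|+4\epsilon_N .$$
Using (7) once more,
$$|Q(y)-Q(y-1)|\le2\epsilon_N+\int_0^1|Q(y-1+\tau)-Q(y-1)|\,d\tau\le6\epsilon_N+\omega/2 .$$
Thus $\omega\le12\epsilon_N$, and the claim follows. ∎

**Lemma 4.** On the event of Lemma 3, uniformly over $\varphi\in\Theta_K$, $\|v\|\le K$, and $j$,
$$\tfrac N2\big[\nabla V_{-j}(\varphi+v/N)-\nabla V(\varphi)\big]=H_\varphi[\nu_\varphi]v-g_\varphi[\nu_\varphi](F_\varphi(x_j))+O(\epsilon_N\log N), \tag{8}$$
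$$\tfrac N2\big[\nabla V(\varphi+v/N)-\nabla V(\varphi)\big]=H_\varphi[\nu_\varphi]v+O(\epsilon_N\log N). \tag{9}$$

*Proof.* The functions $\widehat F$ and $F_\varphi$ agree at only finitely many points. By (F1), $V$ is therefore $C^1$, with
$$\nabla V(\varphi)=-\int\operatorname{sgn}(\widehat F-F_\varphi)\nabla_\varphi F_\varphi\,dx=\int_0^1\operatorname{sgn}(Y_\varphi)\,b_\varphi\,du .$$
The first expression also holds for $V_{-j}$, with $\widehat F_{-j}$ in place of $\widehat F$.

Put $\varphi'=\varphi+v/N$ and $s=F_\varphi(x_j)$. Then $(N-1)(\widehat F_{-j}-F_{\varphi'})(q_\varphi(u))=Y_\varphi(u)-c(u)$, where
$$c(u):=\chi_s(u)+(N-1)\big(F_{\varphi'}(q_\varphi(u))-u\big)=\chi_s(u)-a_\varphi(u)^\top v+O(1/N).$$
The function $c$ is $C^1$ away from $s$, and $\operatorname{TV}(c)\le2+N\|f_{\varphi'}-f_\varphi\|_1=O(1)$.

Define $k_y(u):=\mathbf 1\{0<y<c(u)\}-\mathbf 1\{c(u)<y<0\}$. Replacing $\nabla F_{\varphi'}$ by $\nabla F_\varphi$ and restricting to $u\in J$ changes the gradients by $O(1/N)$. By (4), the left side of (8) is then
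$$-\int\!\!\int_Jk_y\,b_\varphi\,d\nu^y_\varphi\,dy+O(1).$$

Only a bounded range of $y$ contributes. Moreover, $\int\operatorname{TV}(k_y)\,dy=O(1)$, because $\int\#\{u:c(u)=y\}\,dy\le\operatorname{TV}(c)$. By (3), (F3), and Lemma 3, replacing $\nu_\varphi^y$ by $\nu_\varphi$ costs $O(\epsilon_N\log N)$.

Since $\int k_y\,dy=c$, what remains is $-\int c\,b_\varphi\,d\nu_\varphi$. The expansion of $c$ now gives (8). For (9), repeat the argument with $c(u)=N(F_{\varphi'}(q_\varphi(u))-u)$. ∎

From now on we use the coupling of [19], under which
$$\sup_t|n(t)-Nt-\sqrt NB(t)|=O_P(\log N). \tag{10}$$

**Lemma 5.** Let $\varphi=\varphi_0+h/\sqrt N$. Uniformly over $\|h\|\le K$ and $s\in[0,1]$,
$$N^{-1/2}H_\varphi[\nu_\varphi]=H[L^h]+o_P(1),\qquad N^{-1/2}g_\varphi[\nu_\varphi](s)=g[L^h](s)+o_P(1).$$

*Proof.* By (5), (10), and (F1), we have $Y_\varphi(u)=\sqrt NX^h(t)+O_P(\log N)$ uniformly. Let $m=N^{1/8}$. For an interval $I\subset J$, Lemma 3 and (4) give
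$$\nu_\varphi(I)=\frac Nm\,\big|\{u\in I:0<Y_\varphi(u)<m\}\big|+O(m\epsilon_N).$$
With probability tending to one, the condition $0<Y_\varphi<m$ is sandwiched between the two conditions
$$\pm\log^2N<\sqrt NX^h<m\mp\log^2N .$$
Apply (F2), (1), and the $1/4$-Hölder continuity of local time in level and time. Uniformly in $h$ and $I$, we obtain
$$N^{-1/2}\nu_\varphi(I)=L^h(I)+O_P(N^{-1/16}).$$
By (3) and (F3), the integrals over $J$ converge as claimed. The measure $\nu_\varphi$ is supported in $J$, and $\int_{J^c}\|b\|\,dL^h\to0$ uniformly in $h$. ∎

*Proof of Theorem 1 and Theorem 2(i). Step 1: localization.* By (F1), Assumption 2, and compactness, $\|F_\varphi-F\|_1\ge\|\varphi-\varphi_0\|/C$ on $\Theta$. We also have
$$\max_j\|\widehat F_{-j}-\widehat F\|_1\le\frac{x_{(N)}-x_{(1)}}{N-1}=o_P(N^{-1/2}),\qquad\big\|\sqrt N(\widehat F-F)-B\circ F\big\|_1=o_P(1).$$
The second statement follows from (10) on bounded sets. The expected contribution of $|x|>\rho$ is at most $2\int_{|x|>\rho}\sqrt{F(1-F)}$.

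By the triangle inequality, $\varphi^*$ and all $\varphi^*_{-j}$ lie within $O_P(N^{-1/2})$ of $\varphi_0$. On compact sets of $h$, the functions $\sqrt NV(\varphi_0+h/\sqrt N)$ and $\sqrt NV_{-j}(\varphi_0+h/\sqrt N)$ converge to $M(h)$ in probability, uniformly in $h$ and $j$. Since $h^*$ is unique,
$$\sqrt N(\varphi^*-\varphi_0)=h^*+o_P(1),\qquad\max_j\big\|\sqrt N(\varphi^*_{-j}-\varphi_0)-h^*\big\|=o_P(1). \tag{11}$$
Taking $K$ large, we may assume that all these minimizers lie in $\Theta_K$. They are interior to $\Theta$, so $\nabla V(\varphi^*)=\nabla V_{-j}(\varphi_{-j}^*)=0$.

*Step 2: the influence has order $1/N$.* Let $v_j=N\Delta\varphi_{-j}$. Cut the segment from $\varphi^*$ to $\varphi^*_{-j}$ into $\lfloor\|v_j\|\rfloor+1$ equal steps. Apply (8) to the last step and (9) to all the others, and add. By Lemma 5 and (11), division by $\sqrt N$ gives
$$0=\big(H[L^{h^*}]+o_P(1)\big)v_j+O_P(1)+(1+\|v_j\|)\,O(N^{-1/4}\log^3N),$$
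uniformly in $j$. Since $H[L^{h^*}]\succ0$, we conclude that $\max_j\|v_j\|=O_P(1)$.

*Step 3: linearization.* After enlarging $K$, we can apply (8) once with $v=v_j$:
$$H_{\varphi^*}[\nu_{\varphi^*}]\,v_j=g_{\varphi^*}[\nu_{\varphi^*}](F_{\varphi^*}(x_j))+O_P(N^{1/4}\log^3N).$$
By Lemmas 1 and 5, the matrix on the left has an inverse of norm $O_P(N^{-1/2})$. This proves Theorem 1. Theorem 2(i) follows from Lemma 5, (11), the continuity of $\Gamma[L^h](s)$, and $\sup|F_{\varphi^*}-F|=o_P(1)$. ∎

*Proof of Theorem 2(ii).* Write $L=L^{h^*}$. For $s<s'$,
$$e^\top\mathcal S(s)-e^\top\mathcal S(s')=\int_s^{s'}e^\top H[L]^{-1}b\,dL .$$
The integrand has at most countably many zeros, and $L$ is nonzero and has no atoms. So $e^\top\mathcal S$ is continuous and fails to be locally constant exactly on $\operatorname{supp}L$. Its integral is zero because $\int_0^1\chi_s(u)\,ds=0$.

Fix $\beta<1/2$. Since $L([0,t])$ is $\beta$-Hölder, the mass distribution principle gives $\dim\operatorname{supp}L\ge\beta$.

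For the upper bound, the support lies in the zero set of the $\beta$-Hölder path $X^{h^*}$. A grid interval of length $\delta$ that meets it is contained in $\{|X^{h^*}|\le C\delta^\beta\}$. By (1), this set has measure $O(\delta^\beta)$. There are thus $O(\delta^{\beta-1})$ such intervals, and the dimension is at most $1-\beta$. Let $\beta\uparrow1/2$. ∎

### C. Proof of Theorem 3

We show that, with positive probability, the WGAN responds to a removal nearly as if it matched any $p$ prescribed quantiles.

**Lemma 6.** Let $s,u_1,\dots,u_p\in(0,1)$ be distinct, with $a(u_1),\dots,a(u_p)$ linearly independent. Let $v$ solve
$$a(u_i)^\top v=\chi_s(u_i),\qquad i=1,\dots,p. \tag{12}$$
Then $v$ lies in the support of the law of $\mathcal S(s)$.

*Proof.* For any positive weights $m_i$, we have $\Gamma[\sum_im_i\delta_{u_i}](s)=v$. Fix $\epsilon>0$. Choose disjoint closed intervals $I_i\subset(0,1)\setminus\{s\}$ around the $u_i$, with union $I$. Take them so short that:

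- (a) $\|\Gamma[\mu](s)-v\|<\epsilon$ for every measure $\mu$ on $I$ with all $\mu(I_i)\in[1,2]$, and the matrices $H[\mu]$ are uniformly positive definite;
- (b) $\int_{I^c}|c^\top b|\,du\ge\|c\|\int_I\|b\|\,du$ for all $c$.

*Step 1: local time on $I$.* Given the values of $B$ at the endpoints of the $I_i$, its restrictions to these intervals are independent bridges. The local time at zero of a bridge with any endpoints has a positive density on $(0,\infty)$. So the event
$$\Omega_0:=\{L^0(I_i)\in(1,2)\text{ for all }i\}$$
has positive probability. On $\Omega_0$, there is a rational $\rho>0$ such that $L^h(I_i)\in(1,2)$ for all $i$ and all $\|h\|\le\rho$.

*Step 2: confining the minimizer.* Put $P(h):=\int_I\operatorname{sgn}(X^h)b\,du$. As in Lemma 1, its Jacobian is $2H[L^h|_I]$. By (a), $h^\top(P(h)-P(0))>0$ for $\|h\|=\rho$.

Consider the vectors $\int_{I^c}\sigma b\,du$, where $\sigma$ is a $\pm1$-valued step function with rational jump points. Such $\sigma$ are weak-$*$ dense in the unit ball of $L^\infty$. The vectors are therefore dense in the convex set with support function $c\mapsto\int_{I^c}|c^\top b|\,du$. By (b), this set contains $-P(0)$. Hence some $\sigma$ satisfies
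$$h^\top\Big(P(h)+\int_{I^c}\sigma b\,du\Big)>0\qquad\text{for all }\|h\|=\rho. \tag{13}$$
There are countably many pairs $(\rho,\sigma)$. One deterministic pair therefore works on an event $\Omega_1\subset\Omega_0$ of positive probability.

*Step 3: removing the other crossings.* Let $r(u)$ be $\sigma(u)$ times the distance from $u$ to the union of $I$, $\{0,1\}$, and the jump points of $\sigma$. This function is Lipschitz and vanishes at $0$ and $1$. By the Cameron–Martin theorem, $B+\lambda r$ and $B$ have equivalent laws for every $\lambda$. We mark objects built from $B+\lambda r$ with the subscript $\lambda$.

As $\lambda\to\infty$, the gradient $\nabla M_\lambda(h)$ converges to $P(h)+\int_{I^c}\sigma b\,du$, uniformly on $\|h\|\le\rho$. By (13) and convexity, on $\Omega_1$ we have $\|h^*_\lambda\|<\rho$ for all large $\lambda$.

On $I$, we have $L^h_\lambda=L^h$. Let $p_u$ be the density of $B(u)$. For fixed $h$, Fatou's lemma applied to the mollified local times gives
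$$\mathbb E\,L^h_\lambda(I^c)\le\int_{I^c}p_u\big(\lambda r(u)+h^\top a(u)\big)\,du .$$
The right side tends to zero by dominated convergence, since $p_u\le(u(1-u))^{-1/2}$. The Hölder norms are tight uniformly in $\lambda$, so
$$\sup_{\|h\|\le\rho}\int_{I^c}\|b\|\,dL_\lambda^h\to0\quad\text{in probability}.$$
By (a), $\|\mathcal S_\lambda(s)-v\|<2\epsilon$ with positive probability for large $\lambda$. Equivalence of the laws gives the same conclusion for $\mathcal S(s)$. ∎

*Proof of Theorem 3.* Put $s=F(x)$. Since $x_{j(x)}\to x$ in probability, Theorem 2 gives $N\Delta E_{-j(x)}\Rightarrow e^\top\mathcal S(s)$. Define
$$A_\pm:=\{s\in(0,1):\mathbb P(\pm e^\top\mathcal S(s)>0)>0\}.$$
By the portmanteau theorem, $x$ is ambiguous whenever $s\in A_+\cap A_-$.

(i) A proper subspace contains $a(u)$ for at most countably many $u$. We can therefore choose $u_2,\dots,u_p$ so that $a(u_2),\dots,a(u_p)$ form a basis together with $a(s)$, and also together with $e$.

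Let $u_1\to s$ in (12), first from the right and then from the left. The limits $v_+$ and $v_-$ lie in the support of $\mathcal S(s)$. They satisfy
$$a(s)^\top(v_+-v_-)=1,\qquad a(u_i)^\top(v_+-v_-)=0\quad(i\ge2).$$
Thus $e^\top v_+\ne e^\top v_-$, and $e^\top\mathcal S(s)$ is nonconstant.

In particular, $A_+\cup A_-=(0,1)$. Both sets are open, by path continuity and Fatou's lemma. Both are nonempty, because by Theorem 2(ii) the path takes each sign at some rational point. Since $(0,1)$ is connected, they intersect.

(ii) For the affine generator, (12) says that the line $\ell(z)=v_1z+v_2$ interpolates
$$y(z):=\varphi_{0,1}\,\chi_s(\Phi(z))/\Phi'(z)$$
at the two points $\Phi^{-1}(u_i)$. Let $z_s=\Phi^{-1}(s)$. The Mills ratio is strictly decreasing. So $y$ is negative and decreasing to the left of $z_s$, and positive and decreasing to the right.

Suppose that $e_2\ne0$. Then $e^\top v=e_2\ell(z_*)$ with $z_*=e_1/e_2$. Two points to the right of $\max(z_s,z_*)$ give $\ell(z_*)>0$. Two points to the left of $\min(z_s,z_*)$ give $\ell(z_*)<0$.

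Suppose that $e_2=0$. Then $e^\top v=e_1v_1$. Two points on the same side of $z_s$ give $v_1<0$, and two points on opposite sides give $v_1>0$.

In both cases, Lemma 6 shows that $s\in A_+\cap A_-$. ∎

### D. Proof of Theorem 4

Let $\pi(y):=\arg\min_t|y-tw|_\Psi$. This map is continuous and homogeneous of degree one. By the implicit function theorem, it is $C^1$ off the line $\mathbb Rw$.

Put $z_i=x_i-\varphi_0w$ and $\xi=(N-1)^{-1/2}\sum_{i\ge2}z_i$. Then $\xi$ is standard normal and independent of $z_1$, and
$$N\Delta\varphi_{-1}=\frac N{\sqrt{N-1}}\,\pi(\xi)-\sqrt{N-1}\;\pi\Big(\xi+\frac{z_1}{\sqrt{N-1}}\Big)=-\nabla\pi(\xi)^\top z_1+o_P(1).$$
This converges in probability to a function of $x_1$ exactly when $\nabla\pi$ is almost everywhere constant. Since $\mathbb R^d\setminus\mathbb Rw$ is connected, that happens exactly when $\pi$ is linear.

If $\Psi$ is an ellipsoid, then $|\cdot|_\Psi$ comes from an inner product, and $\pi$ is linear for every $w$.

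Conversely, write $y\perp w$ if $|y+tw|_\Psi\ge|y|_\Psi$ for all $t$, which means that $\pi(y)=0$. If $\pi$ is linear for every $w$, then $y\perp w$ and $y'\perp w$ imply $y+y'\perp w$. James [18] proved that a norm with this property, on a space of dimension at least three, comes from an inner product. Hence $\Psi$ is an ellipsoid. ∎
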